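\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for the Smoothing Accelerated Proximal
Gradient Method with Nonmonotone Backtracking in Convex Multiobjective
Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang's smoothing accelerated proximal gradient method with nonmonotone
backtracking applies to convex nonsmooth composite multiobjective problems.
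When the smoothing parameter decays like $k^{-\sigma}$, its merit-function
rates are $\mathcal O(k^{-\sigma})$, $\mathcal O((\log k)/k)$, and
$\mathcal O(k^{\sigma-2})$ for $0<\sigma<1$, $\sigma=1$, and $1<\sigma<2$.
We give a short, self-contained proof of this theorem under its original
hypotheses. The min--max subproblem is tested at a single point, and the
resulting inequality telescopes after rescaling. The proof uses no
multipliers or subgradients and expands no squared norm. Huang's theorem on
convergence of the iterates then follows from the Cauchy criterion, with
fewer hypotheses. As a supplement, we show that for $1<\sigma<2$ the iterates
converge without any summability assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the vector problem
\begin{equation}\label{eq:mop}
\min_{x\in\R^n}F(x)=\bigl(F_1(x),\dots,F_m(x)\bigr)^T,\qquad F_i=f_i+g_i.
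\end{equation}
The $f_i$ are finite convex functions that are accessed through smooth
approximations, and the $g_i$ are closed proper convex functions that are
handled by a proximal step. A typical component is an $\ell_1$ residual plus
an $\ell_1$ penalty.

For one objective with $f_1$ smooth, FISTA \cite{BT} has rate
$\mathcal O(1/k^2)$. Scheinberg et al.~\cite{SGB} kept this rate while
allowing the step size to grow, by letting the momentum depend on the ratio
of consecutive steps. A nonsmooth $f_1$ can be smoothed as in Nesterov
\cite{N05}, and accelerated methods with a vanishing smoothing parameter were
analyzed by Bo\c t and Hendrich \cite{BH} and by Wu and Bian \cite{WB}. For
several objectives with smooth $f_i$, Tanabe et al.~\cite{TFY} introduced an
accelerated min--max subproblem and proved an $\mathcal O(1/k^2)$ rate for
the merit function $u_0$ of \cite{TFYmerit}. Huang \cite{H25} combined these
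ideas in the method SAPGM-Backtracking. The main result of that paper
\cite[Theorem 5.3]{H25} gives three rates for $u_0$, according to the
smoothing schedule.

The analyses in \cite{WB,TFY,H25} share one pattern. They compare the new
iterate first with its predecessor and then with a reference point, form a
weighted sum of the two estimates, and reassemble the inner products into
squared distances. In \cite{H25}, one of the estimates rests on the KKT
system of the subproblem. The other carries an error proportional to the
change in the smoothing parameter, which has to be bounded separately. The
simplest related analysis that we know is Huang's later treatment of smooth
$f_i$ with a fixed step \cite[Theorem 4.1 and Lemma 4.1]{H26}. It replaces
the KKT system by strong convexity, but retains the two estimates, their
weighted sum, and the expansion of squares.

This paper does three things.
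\begin{enumerate}
\item We prove the rate theorem at full strength (Theorem~\ref{thm:rate})
from one five-line chain of inequalities (Proposition~\ref{prop:step}). The
chain bounds the increments of all objectives by the same number, so the
vector problem is no harder than the scalar one. It replaces the KKT system,
both estimates, and the algebra that joins them. No error arises from
changing the smoothing parameter, and we need not show that the supremum
defining $u_0$ is attained on the weak Pareto set.

\item We prove the convergence theorem for the iterates
\cite[Theorem 5.4]{H25} without quasi-Fej\'er monotonicity
(Theorem~\ref{thm:length}). Its hypothesis on the inertial terms already
forces the trajectory to have finite length. The scalarized-gap condition and
the restriction $\sigma>1/2$ can therefore be dropped.

\item For $1<\sigma<2$ we remove the inertial hypothesis as well
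(Theorem~\ref{thm:free}). This supplement is not used in the first two items.
\end{enumerate}

The simplification lies in how known devices are combined. Our energy is that
of \cite{H25}, which descends from \cite{BT,TFY}. Strong convexity is applied
to max-type models in \cite[Section 2.3]{N04}, and to the present subproblem
in \cite{H26} and in one of the two estimates of \cite{H25}. Nguyen \cite{Ng}
has a related one-step inequality, expressed through dual weights, for
problems over probability measures. Testing at a convex combination is
familiar from scalar acceleration; see Tseng \cite{Ts} and Chambolle and
Dossal \cite{CD}. Wu and Bian \cite{WB} use the fact that adding $\kappa\mu$
makes the smoothed values monotone in $\mu$. The growth estimate for the
weights follows \cite{SGB,H25}.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:step} proves
the one-step inequality, and Section~\ref{sec:alg} recalls the algorithm. The
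convergence theorems occupy Section~\ref{sec:conv}, and
Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

Here we collect the definitions and the one fact about strong convexity on
which the proof depends.

\subsection{Notation and Basic Definitions}

The relations $\preceq$ and $\prec$ on $\R^m$ are the componentwise $\le$ and
$<$, and $\dom F=\bigcap_i\dom g_i$. A point $x\in\dom F$ is \emph{weakly
Pareto optimal} if no $z$ satisfies $F(z)\prec F(x)$; these points form the
set $X^*$. For positive sequences, $\alpha_k=\Theta(\beta_k)$ means that
$\alpha_k/\beta_k$ stays between two positive constants.

\begin{lemma}[{see \cite[Theorem 5.25]{Beck}}]\label{lem:sc}
A proper, closed, $\ell$-strongly convex function $\varphi$ on $\R^n$, with
$\ell>0$, has a unique minimizer $p$, and
$\varphi(p)\le\varphi(w)-\frac\ell2\|p-w\|^2$ for all $w$.
\end{lemma}

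\begin{definition}[Convex smoothing \cite{WB,H25}]\label{def:smooth}
A \emph{smoothing} of a convex function $f:\R^n\to\R$, with constants
$\kappa,\overline L>0$, is a function
$\widetilde f:\R^n\times(0,\infty)\to\R$ such that, for all $x\in\R^n$ and
$\mu,\nu>0$:
\begin{enumerate}
\item[(i)] $\widetilde f(\cdot,\mu)$ is convex and differentiable, with an
$(\overline L/\mu)$-Lipschitz gradient;
\item[(ii)] $\widetilde f(z,\mu')\to f(x)$ as $z\to x$ and $\mu'\downarrow0$;
\item[(iii)] $|\widetilde f(x,\mu)-\widetilde f(x,\nu)|\le\kappa|\mu-\nu|$.
\end{enumerate}
\end{definition}

\section{Smoothed Proximal Subproblem and a One-Step Inequality}
\label{sec:step}

This section introduces the merit function and the subproblem, and proves the
inequality that links them. The standing hypothesis is the following.

\begin{assumption}\label{ass:main}
Every $g_i:\R^n\to\R\cup\{+\infty\}$ is proper, closed, and convex. Every
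$f_i:\R^n\to\R$ is convex and has a smoothing $\widetilde f_i$. By taking
maxima, we choose $\kappa$ and $\overline L$ independent of $i$.
\end{assumption}

Progress is measured by the merit function \cite{TFYmerit}
\[
u_0(x)=\sup_{z\in\R^n}\min_{i}\,[F_i(x)-F_i(z)],\qquad x\in\dom F.
\]
It is nonnegative, as $z=x$ shows, and it vanishes exactly on $X^*$.

Define the convex functions
$\Phi_i(\cdot,\mu)=\widetilde f_i(\cdot,\mu)+g_i+\kappa\mu$. By
Definition~\ref{def:smooth}(iii),
$0\le\Phi_i(x,\mu)-\Phi_i(x,\nu)\le2\kappa(\mu-\nu)$ for $x\in\dom F$ and
$0<\nu\le\mu$. By (ii), $\Phi_i(x,\nu)\to F_i(x)$ as $\nu\downarrow0$. Hence
\begin{equation}\label{eq:order}
F_i(x)\le\Phi_i(x,\nu)\le\Phi_i(x,\mu)\le F_i(x)+2\kappa\mu
\qquad(0<\nu\le\mu).
\end{equation}
For $x,z\in\dom F$, the \emph{smoothed gap} is the real number
\[
G_z(x,\mu)=\min_i\,[\Phi_i(x,\mu)-F_i(z)].
\]
It may be negative; its sign plays no role below.

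Given $x\in\dom F$, $y\in\R^n$, and $\ell,\mu>0$, the subproblem of
\cite{TFY,H25} is to minimize
\[
\varphi(w)=\max_j\Bigl[\widetilde f_j(y,\mu)
+\langle\nabla\widetilde f_j(y,\mu),w-y\rangle+g_j(w)
-\widetilde f_j(x,\mu)-g_j(x)\Bigr]+\frac\ell2\|w-y\|^2 .
\]
This function is closed and $\ell$-strongly convex, with domain $\dom F$. It
therefore has a unique minimizer $p=p_\ell(x,y,\mu)\in\dom F$. We call $p$
\emph{acceptable} if
\begin{equation}\label{eq:test}
\widetilde f_i(p,\mu)\le\widetilde f_i(y,\mu)
+\langle\nabla\widetilde f_i(y,\mu),p-y\rangle+\frac\ell2\|p-y\|^2
\qquad(i=1,\dots,m).
\end{equation}

\begin{proposition}\label{prop:step}
Let $x,z\in\dom F$, and let $p=p_\ell(x,y,\mu)$ be acceptable. For
$\tau\in[0,1]$, put $w=x+\tau(z-x)$ and
$r=\frac\ell2\bigl(\|y-w\|^2-\|p-w\|^2\bigr)$. Then
\begin{equation}\label{eq:step}
G_z(p,\mu)\le(1-\tau)\,G_z(x,\mu)+2\kappa\mu\tau+r.
\end{equation}
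\end{proposition}

\begin{proof}
Write $\Phi_i$ for $\Phi_i(\cdot,\mu)$. For every $i$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\Phi_i(p)-\Phi_i(x)
&\le\varphi(p)
&&\text{by \eqref{eq:test}}\\
&\le\varphi(w)-\tfrac\ell2\|p-w\|^2
&&\text{by Lemma~\ref{lem:sc}}\\
&\le\max_j\,[\Phi_j(w)-\Phi_j(x)]+r
&&\text{as $\widetilde f_j(\cdot,\mu)$ lies above its tangent at $y$}\\
&\le\tau\max_j\,[\Phi_j(z)-\Phi_j(x)]+r
&&\text{by convexity of $\Phi_j$}\\
&\le\tau\bigl(2\kappa\mu-G_z(x,\mu)\bigr)+r
&&\text{as $\Phi_j(z)\le F_j(z)+2\kappa\mu$.}
\end{aligned}
\end{equation}
The last bound does not depend on $i$. Add $\Phi_i(x)-F_i(z)$ to both ends
and minimize over $i$.
\end{proof}

\section{The Smoothing Accelerated Proximal Gradient Method with Nonmonotone
Backtracking}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{H25}. We omit its stopping test,
which only truncates the sequence.

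\begin{algorithm}[ht]
\caption{SAPGM-Backtracking \cite{H25}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\dom F$, $\mu_0\in(0,1]$, $L_0>0$, $\eta>1$,
$\sigma\in(0,2]$.
\STATE Put $x_{-1}=x_0$, $t_0=1$, and $\ell_0=L_0/\mu_0$.
\FOR{$k=0,1,2,\dots$}
\STATE Put $\mu_{k+1}=\mu_0/(k+2)^\sigma$.
\STATE For $L_{k+1}=L_k/\eta,\ L_k,\ \eta L_k,\dots$ in turn, compute
\begin{align*}
\ell_{k+1}&=L_{k+1}/\mu_{k+1},&
t_{k+1}&=\tfrac12\Bigl(1+\sqrt{1+4(\ell_{k+1}/\ell_k)t_k^2}\Bigr),\\
y_k&=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),&
x_{k+1}&=p_{\ell_{k+1}}(x_k,y_k,\mu_{k+1}),
\end{align*}
and keep the first trial in which $x_{k+1}$ is acceptable.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inner search is finite. Indeed, once $L_{k+1}\ge\overline L$, every
$\nabla\widetilde f_i(\cdot,\mu_{k+1})$ is $\ell_{k+1}$-Lipschitz, and
\eqref{eq:test} is then the descent lemma \cite[Lemma 5.7]{Beck}. Clearly
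$t_k\ge1$ and $x_k\in\dom F$ for all $k\ge0$.

For $k\ge0$, set
\[
a_k=t_k/\ell_k,\qquad A_k=t_k^2/\ell_k,\qquad
v_k=x_{k-1}+t_k(x_k-x_{k-1}),
\]
and let $A_{-1}=0$. Then $v_0=x_0$ and $A_0=a_0$. The momentum rule says that
$t_{k+1}^2-t_{k+1}=(\ell_{k+1}/\ell_k)t_k^2$, so for $k\ge0$ the updates read
\begin{equation}\label{eq:id}
A_k=A_{k-1}+a_k,\qquad
y_k=x_k+\frac{v_k-x_k}{t_{k+1}},\qquad
x_{k+1}=x_k+\frac{v_{k+1}-x_k}{t_{k+1}}.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

The rates come first, and the statements about the iterates are deduced
afterwards. Throughout, $\{x_k\}$ is generated by Algorithm~\ref{alg}.

\subsection{Rates for the merit function}

The remaining hypotheses are those of \cite[Assumption 5.1]{H25}.

\begin{assumption}\label{ass:level}
\leavevmode
\begin{enumerate}
\item[(a)] For some $c\in\R^m$, the set $K=\{x:F(x)\preceq c\}$ is compact
and contains every $x_k$.
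\item[(b)] $0<L_{\min}\le L_k\le L_{\max}<\infty$ for all $k$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{Huang \cite[Theorem 5.3]{H25}}]\label{thm:rate}
Let Assumptions~\ref{ass:main} and~\ref{ass:level} hold, and let
$0<\sigma<2$. Then, for some constant $C$ and all $k\ge2$,
\[
u_0(x_{k+1})\le
\begin{cases}
Ck^{-\sigma},&0<\sigma<1,\\
C(\log k)/k,&\sigma=1,\\
Ck^{\sigma-2},&1<\sigma<2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Fix $z\in K$ and apply Proposition~\ref{prop:step} to the accepted step from
$x_k$ to $x_{k+1}$, with $\tau=1/t_{k+1}$. By \eqref{eq:id},
$y_k-w=\tau(v_k-z)$ and $x_{k+1}-w=\tau(v_{k+1}-z)$. By \eqref{eq:order},
$G_z(x_k,\mu_{k+1})\le G_z(x_k,\mu_k)$. Multiply \eqref{eq:step} by
$A_{k+1}$. Since $\tau A_{k+1}=a_{k+1}$, $(1-\tau)A_{k+1}=A_k$, and
$\ell_{k+1}\tau^2A_{k+1}=1$, the result is
\begin{equation}\label{eq:energy}
A_{k+1}G_z(x_{k+1},\mu_{k+1})+\tfrac12\|v_{k+1}-z\|^2
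\le A_kG_z(x_k,\mu_k)+\tfrac12\|v_k-z\|^2+2\kappa a_{k+1}\mu_{k+1}.
\end{equation}
Summing, and using \eqref{eq:order} at both ends, we obtain
\[
A_k\min_i\,[F_i(x_k)-F_i(z)]
\le A_0u_0(x_0)+\tfrac12\|x_0-z\|^2+2\kappa\sum_{j=0}^ka_j\mu_j .
\]
A point $z\notin K$ has $F_i(z)>c_i\ge F_i(x_k)$ for some $i$, so it can be
omitted from the supremum defining $u_0(x_k)\ge0$. In particular,
$u_0(x_0)\le F_1(x_0)-\min_KF_1<\infty$, because $F_1$ is lower
semicontinuous. With $C_0=A_0u_0(x_0)+\frac12\max_{z\in K}\|x_0-z\|^2$,
taking the supremum over $z\in K$ gives
\begin{equation}\label{eq:mean}
u_0(x_k)\le\frac1{A_k}\Bigl(C_0+2\kappa\sum_{j=0}^ka_j\mu_j\Bigr).
\end{equation}

It remains to find the size of the weights. We have
$\ell_k=\Theta((k+1)^\sigma)$, $a_k=\sqrt{A_k/\ell_k}$, and
$0\le A_{k-1}\le A_k$. Therefore
\[
\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{a_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}
=\Theta\bigl(\ell_k^{-1/2}\bigr)=\Theta\bigl((k+1)^{-\sigma/2}\bigr).
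\]
Summation gives $\sqrt{A_k}=\Theta((k+1)^{1-\sigma/2})$, and hence
\begin{equation}\label{eq:growth}
A_k=\Theta\bigl((k+1)^{2-\sigma}\bigr),\qquad
a_k=\Theta\bigl((k+1)^{1-\sigma}\bigr).
\end{equation}
Thus \eqref{eq:mean} yields
$u_0(x_{k+1})=\mathcal O\bigl(k^{\sigma-2}\sum_{j=1}^{k+2}j^{1-2\sigma}\bigr)$
for $k\ge2$. The sum is $\mathcal O(k^{2-2\sigma})$ for $\sigma<1$,
$\mathcal O(\log k)$ for $\sigma=1$, and $\mathcal O(1)$ for $\sigma>1$.
\end{proof}

The same computation covers the endpoint $\sigma=2$, which the rate theorem
of \cite{H25} excludes. There $\sqrt{A_k}=\Theta(\log(k+2))$ and
$\sum_ka_k\mu_k<\infty$, so \eqref{eq:mean} gives
$u_0(x_k)=\mathcal O(1/\log^2k)$.

\subsection{Convergence of the full sequence}

In \cite[Theorem 5.4]{H25}, convergence of the iterates is proved under three
further conditions: $\sigma>1/2$, a summability condition on
multiplier-weighted objective gaps, and \eqref{eq:inertial} below. The last
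one suffices.

\begin{theorem}\label{thm:length}
Under the hypotheses of Theorem~\ref{thm:rate}, every cluster point of
$\{x_k\}$ lies in $X^*\cap K$. The sequence converges if
\begin{equation}\label{eq:inertial}
\sum_{k=0}^\infty\theta_{k+1}\|x_k-x_{k-1}\|<\infty,
\qquad\text{where }\theta_{k+1}=\frac{t_k-1}{t_{k+1}}.
\end{equation}
\end{theorem}

\begin{proof}
A cluster point $\bar x$ belongs to $K$. For every $z\in\dom F$, the function
$\min_i[F_i(\cdot)-F_i(z)]$ is lower semicontinuous, and its value at $x_k$
is at most $u_0(x_k)\to0$. Its value at $\bar x$ is therefore nonpositive,
so $\bar x\in X^*$.

By \eqref{eq:growth}, $t_k=A_k/a_k=\Theta(k+1)$, so
$\liminf_k\theta_{k+1}>0$. Hence \eqref{eq:inertial} implies
$\sum_k\|x_k-x_{k-1}\|<\infty$, and $\{x_k\}$ is a Cauchy sequence.
\end{proof}

Both convergence theorems of \cite{H25} are now proved. The next result goes
beyond them. It adapts the comparison of energies at two cluster points due
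to Jang and Ryu \cite{JR} and Bo\c t et al.~\cite{BFN}. Salzo \cite{Sa}
extended that argument to inexact steps, and Yin \cite{Yin} and Huang
\cite{H26} obtained multiobjective versions for smooth $f_i$. The use of
limiting objective values as the reference level follows \cite{Yin,H26}.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:main} and~\ref{ass:level} hold, and let
$1<\sigma<2$. Then $\{x_k\}$ converges to a point of $X^*\cap K$.
\end{theorem}

\begin{proof}
By compactness and Theorem~\ref{thm:length}, it is enough to show that any
two cluster points $z,z'$ coincide. The chain \eqref{eq:chain} with $\tau=0$,
together with \eqref{eq:order}, gives
\[
\Phi_i(x_{k+1},\mu_{k+1})+\tfrac{\ell_{k+1}}2\|x_{k+1}-x_k\|^2
\le\Phi_i(x_k,\mu_k)+\tfrac{\ell_{k+1}}2\|y_k-x_k\|^2 .
\]
Put
\[
q_k=\frac{\|v_k-x_k\|^2}{2A_k}
=\frac{\ell_k}2\Bigl(1-\frac1{t_k}\Bigr)^2\|x_k-x_{k-1}\|^2 .
\]
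In the inequality above, the quadratic term on the left is at least
$q_{k+1}$, and the one on the right equals
$\|v_k-x_k\|^2/(2A_{k+1})\le q_k$. Thus $\Phi_i(x_k,\mu_k)+q_k$ is
nonincreasing. It is at least $F_i(x_k)\ge\min_KF_i$, so it has a finite
limit $b_i$, and lower semicontinuity gives $F(z)\preceq b$ and
$F(z')\preceq b$.

The proofs of \eqref{eq:step} and \eqref{eq:energy} use the numbers $F_j(z)$
only through the bound $\Phi_j(z,\mu)\le F_j(z)+2\kappa\mu$. They remain
valid with $b_j$ in place of $F_j(z)$. Consequently,
\[
\mathcal E_k(z)=A_k\min_i\,[\Phi_i(x_k,\mu_k)-b_i]+\tfrac12\|v_k-z\|^2
\]
satisfies $\mathcal E_{k+1}(z)\le\mathcal E_k(z)+2\kappa a_{k+1}\mu_{k+1}$.
Since $\sigma>1$, these errors are summable by \eqref{eq:growth}, and
$\mathcal E_k(z)$ has a limit in $[-\infty,\infty)$.

To see that the limit is finite, let $h_k=\frac12\|x_k-z\|^2$. From
$\Phi_i(x_k,\mu_k)-b_i\ge-q_k$ we get, for $k\ge1$,
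\begin{align*}
\mathcal E_k(z)&\ge\tfrac12\|v_k-z\|^2-\tfrac12\|v_k-x_k\|^2\\
&=h_k+(t_k-1)\langle x_k-x_{k-1},x_k-z\rangle
\ \ge\ h_k+(t_k-1)(h_k-h_{k-1}).
\end{align*}
Multiplying by $a_k$ gives $a_k\mathcal E_k(z)\ge A_kh_k-A_{k-1}h_{k-1}$, so
$\sum_{k=1}^Na_k\mathcal E_k(z)\ge-A_0h_0$ for all $N$. As
$\sum_ka_k=\infty$, this rules out $\mathcal E_k(z)\to-\infty$.

The same holds for $z'$, and subtracting the two energies shows that
$\langle v_k,z-z'\rangle$ converges. By \eqref{eq:id},
$A_kx_k=A_{k-1}x_{k-1}+a_kv_k$, so $x_k=A_k^{-1}\sum_{j=0}^ka_jv_j$. These
are weighted means with total weight $A_k\to\infty$, so
$\langle x_k,z-z'\rangle$ converges too. Passing to subsequences that tend to
$z$ and to $z'$ gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that
is, $z=z'$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The rates of SAPGM-Backtracking follow from testing its subproblem at the
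point $x_k+(z-x_k)/t_{k+1}$. The outcome is \eqref{eq:mean}, which bounds the
merit function by $C_0/A_k$ plus $2\kappa$ times a weighted mean of the
smoothing parameters used so far. That bound holds for any nonincreasing
positive smoothing schedule and any choice of the $\ell_k$ that produces
acceptable steps. The three regimes are the three behaviors of the partial
sums of $\sum_jj^{1-2\sigma}$. The iterates converge for $1<\sigma<2$, and
for $0<\sigma\le1$ under \eqref{eq:inertial}. We do not know whether
\eqref{eq:inertial} can be dropped in the latter range.

\end{document}
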